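# Heritability from GWAS summary statistics without a reference panel

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that estimate heritability from the summary statistics of a genome-wide association study (GWAS) learn linkage disequilibrium (LD) from an external genotype panel. We show that under random mating the panel is unnecessary. For a standardized trait, the reported slope, standard error and allele frequency of a SNP determine its chance departure from Hardy–Weinberg proportions. The autocovariance of these departures along the genome estimates the mean LD score. For $m$ common SNPs, $n$ subjects, and any LD pattern with range $q\le n$ and bounded eigenvalues, the resulting heritability estimator has error of order $\sqrt m/n+\sqrt{q/m}$, apart from the bias that the GWASH estimator has even when LD is known. In a Gaussian model for the summary statistics with equal-variance random effects, this rate is minimax optimal. In that model we also determine when the z-scores suffice by themselves. If $\log m\ll q\ll m$, uniformly consistent estimation is possible for $\sqrt m\ll n\ll m\sqrt{\log(m/q)/q}$ and impossible when $n$ is of larger order than the upper limit.

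## 1 Introduction

Most GWAS are shared as a table with one row per single-nucleotide polymorphism (SNP). Each row reports a univariate regression and an allele frequency, and no entry refers to a pair of SNPs. Yet the size of the test statistics depends on the correlation between SNPs as much as on the heritability of the trait. It has therefore been taken for granted that estimating heritability from such a table requires LD information from elsewhere.

Schwartzman, Schork, Zablocki and Thompson [15] reduced this information to one number. Their GWASH estimator involves LD only through $\mu_2$, the second spectral moment of the LD matrix. They regard this number as unavailable from summary statistics [15, Sec. 5.1] and take it from the 1000 Genomes Project. The estimate then depends on how well that panel represents the study population.

In this paper we show that the table itself determines $\mu_2$, up to a vanishing error. Each row yields a score $w_j$, the signed Hardy–Weinberg statistic of SNP $j$. If LD extends over at most $q$ SNPs, our panel-free (PF) estimator is

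$$\hat h^2_{\rm PF}=\frac{m}{n\hat\mu_2}(s^2-1),\qquad \hat\mu_2=\max\Big\{1,\;1+\frac1m\sum_{0<|j-k|\le q}w_jw_k\Big\},\tag{1}$$

where $s^2$ is the mean squared correlation score of [15]. The scores $w_j$ are pure sampling noise. They are useful because this noise is correlated between SNPs, and the correlation is the squared LD coefficient.

We prove three results. All of them concern LD of finite range with bounded eigenvalues, and none requires stationarity or a block structure.

1. For discrete genotypes at common SNPs under random mating, with $\sqrt m\ll n$, $q\le n$ and $q\ll m$, the estimator (1) is consistent exactly when GWASH with the true $\mu_2$ is consistent (Theorem 1).
2. In a Gaussian model for the summary statistics, its rate $\sqrt m/n+\sqrt{q/m}$ cannot be improved (Theorem 2).
3. In the same model, for $\log m\ll q\ll m$, the z-scores alone suffice only in a window of sample sizes (Theorem 3). Inside the window, an exponential moment equation recovers the heritability. Above it, no method distinguishes heritabilities that $s^2$ cannot distinguish. The regime $n\asymp m$ studied in [15] lies above the window.

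Existing guarantees use genotypes or knowledge of LD. LD score regression [4] and GWASH have been analyzed with a reference panel by Xue and Zhao [18] and by Azriel, Davenport and Schwartzman [1]. The methods in [7, 10, 16] use subject-level data. We know of no earlier consistency theorem for unknown LD that uses only the single-SNP statistics of one study.

One ingredient is classical. Weir, Hill and Cardon [17] showed that LD makes Hardy–Weinberg tests at nearby loci correlated. Relatedly, Lynch et al. [12] recover LD profiles from the heterozygous sites of one genome. Our contribution is to extract this signal from a GWAS table, to prove that it can replace the panel, and to identify when the z-scores cannot do so.

Sections 2 and 3 describe the model and GWASH. Sections 4 and 5 contain the main results, and Section 6 treats confidence intervals and annotations. Proofs are in the Appendix.

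## 2 GWAS

### 2.1 Genotypes and LD

Subject $i$ has two haplotypes $H_i,H_i'\in\{0,1\}^m$, genotype $g_i=H_i+H_i'$ and trait $y_i$. The $n$ subjects are independent and identically distributed. Let $p_j$ be the population allele frequency of SNP $j$, and let

$$x_{ij}=\frac{g_{ij}-2p_j}{\sqrt{2p_j(1-p_j)}}.$$

The LD matrix $\Sigma=(r_{jk})$ is the correlation matrix of $x_i$. The LD scores and their mean are

$$\ell_j=\sum_k r_{jk}^2,\qquad \mu_2=\frac1m\sum_j\ell_j=\frac1m\operatorname{tr}(\Sigma^2).$$

We write $\Omega=(r_{jk}^2)$ for the matrix of squared correlations.

### 2.2 Heritability

Without loss of generality, the trait has mean 0 and variance 1. Let $x_i^T\beta$ be its best linear predictor. The heritability is $h^2=\beta^T\Sigma\beta$, and the vector of marginal correlations between the SNPs and the trait is $\rho=\Sigma\beta$. Here $\beta$ is fixed, and the regression of the trait on the genotypes need not be linear.

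### 2.3 Summary statistics

For each SNP we observe the sample allele frequency $\hat p_j$, and the slope $\hat\beta_j$ and standard error $\mathrm{se}_j$ from the regression of $y_i$ on $g_{ij}$ with an intercept. We also know $n$ and the sample variance $\hat V_y$ of the trait, as is the case when the trait has been standardized. All sample variances have divisor $n$.

The decomposition of the total sum of squares gives the sample variance $\hat V_j$ of the genotype:

$$\hat V_j=\frac{\hat V_y}{\hat\beta_j^2+(n-2)\,\mathrm{se}_j^2}.\tag{2}$$

The correlation score $u_j$ of [15] is $\sqrt{n-1}$ times the sample correlation between SNP $j$ and the trait. It equals $\hat\beta_j\{(n-1)\hat V_j/\hat V_y\}^{1/2}$ and serves as the z-score. We set $u_j=0$ if the correlation is undefined.

## 3 The GWASH estimator

Let $s^2=m^{-1}\sum_j u_j^2$. With $\mu_2$ known, the GWASH estimator, which adapts Dicker's moment estimator [7], is

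$$\hat h^2_{\rm GWASH}=\frac{m}{n\mu_2}(s^2-1).$$

Its target is $\|\rho\|^2/\mu_2=h^2+\Delta$, where

$$\Delta=\beta^T(\Sigma^2/\mu_2-\Sigma)\beta.\tag{3}$$

The bias $\Delta$ measures the alignment of the effects with LD; see also [9]. Assumption 1 of [15], applied to standardized genotypes, implies $\Delta\to0$.

The matrix in (3) has trace zero. Hence $\Delta=O_P(m^{-1/2})$ if $\Sigma$ has bounded eigenvalues and the effects are drawn independently with mean zero, a common variance and fourth moments $O(m^{-2})$. We do not try to remove this bias. Our aim is to remove the need to know $\mu_2$.

## 4 The panel-free estimator

### 4.1 Hardy–Weinberg scores

Under random mating, the population variance of a genotype is $2p_j(1-p_j)$. The corresponding identity in the sample fails by a random amount of order $n^{-1/2}$, which (2) allows us to measure.

**Definition 1.** The *Hardy–Weinberg score* of SNP $j$ is

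$$w_j=\sqrt n\left\{\frac{\hat V_j}{2\hat p_j(1-\hat p_j)}-1+\frac1{2n-1}\right\},\tag{4}$$

with $w_j=0$ if $\hat p_j\in\{0,1\}$. The *panel-free estimator* is (1).

The last term in (4) is Levene's finite-sample correction [11].

**Assumption 1.** For fixed constants $p_0>0$ and $L,M<\infty$:

- (a) *Random mating.* $H_i$ and $H_i'$ are independent with the same distribution, and $p_0\le p_j\le1-p_0$ for all $j$.
- (b) *Finite range.* Under that distribution, any two sets of SNPs more than $q$ positions apart are independent, where $1\le q\le n$.
- (c) *Moments.* The eigenvalues of $\Sigma$ are at most $L$, and $Ey_i^4\le M$.

The haplotype distribution is otherwise arbitrary, and $q$ need only be an upper bound on its range.

**Proposition 1.** *Under Assumption 1(a), $Ew_j=0$, and for all $j,k$,*

$$|E(w_jw_k)-r_{jk}^2|\le Cn^{-1/2}\,r_{jk}^2,$$

*where $C$ depends only on $p_0$.*

The error is proportional to $r_{jk}^2$, so it does not accumulate over the many pairs in weak LD. In particular, there is no correlation floor to subtract, as there is for squared sample correlations [15, Sec. 4.4].

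### 4.2 Asymptotic properties

Write

$$\delta=\frac{\sqrt m}{n}+\sqrt{\frac qm}.$$

**Theorem 1.** *Along any sequence of studies satisfying Assumption 1 with $\delta\to0$,*

$$\hat\mu_2=\mu_2+O_P\Big(\sqrt{q/m}+n^{-1/2}\Big),\qquad \hat h^2_{\rm PF}=h^2+\Delta+O_P(\delta).$$

*The same expansion holds for $\hat h^2_{\rm GWASH}$. Each of the two estimators is therefore consistent if and only if $\Delta\to0$.*

When $m/n$ tends to a positive constant, as in [15], the theorem allows any LD range $q=o(m)$.

### 4.3 Optimality of the rate

For lower bounds we use the Gaussian model

$$u\sim N(0,\ \Sigma+\gamma h^2\Sigma^2),\qquad w\sim N(0,\Omega),\qquad \gamma=n/m,\tag{5}$$

with $u$ and $w$ independent. The law of $u$ is the standard one for z-scores [13, 20]. It comes from $u\mid\beta\sim N(\sqrt n\,\Sigma\beta,\Sigma)$ and independent effects $\beta_j\sim N(0,h^2/m)$. The law of $w$ is the Gaussian counterpart of Proposition 1. We treat (5) as a model in its own right and do not claim that it is equivalent to the discrete model.

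Fix an integer $L\ge2$. Let $\mathcal L(q,L)$ be the set of $m\times m$ correlation matrices with eigenvalues at most $L$ and with $r_{jk}=0$ for $|j-k|>q$.

**Theorem 2.** *There are $c,C>0$, depending only on $L$, such that in model (5), for all $n\ge1$ and $1\le q<m$,*

$$c\min(1,\delta)\le\inf_{\tilde h^2}\ \sup_{\Sigma\in\mathcal L(q,L),\ h^2\in[0,1]}E|\tilde h^2(u,w)-h^2|\le C\min(1,\delta).$$

*The upper bound is attained by $\hat h^2_{\rm PF}$, truncated to $[0,1]$.*

## 5 Estimation from the z-scores alone

We now ask what is possible in model (5) when only $u$ is observed.

### 5.1 An exponential moment equation

Cut the genome into $B=\lfloor m/D\rfloor$ consecutive windows $W_b$ of $D$ SNPs, with $D\gg q$. Put

$$Y_b=\sum_{j\in W_b}(u_j^2-1),\qquad T_b=\sum_{j\in W_b}\ell_j.$$

If $\gamma$ is small, $Y_b$ is approximately normal with mean $\gamma h^2T_b$ and variance $2T_b$. The unknown LD enters both through the same factor, so $E\exp(-\gamma tY_b)$ crosses 1 near $t=h^2$ in every window. This suggests

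$$\check h^2=\max\Big\{t\in[0,1]:\ \frac1B\sum_{b=1}^B e^{-\gamma tY_b}\le1\Big\}.\tag{6}$$

The equation is the one that defines the adjustment coefficient in ruin theory. Exponential tilting is used in a related way for normal variance-mean mixtures in [3].

### 5.2 A window of sample sizes

Let

$$K=q\Big(\frac n{n+m}\Big)^2.$$

**Theorem 3.** *Consider model (5) with only $u$ observed, and let $m/q\to\infty$.*

*(i) Suppose that $n/\sqrt m\to\infty$, $n/m\to0$ and $K=o(\log(m/q))$. There is a choice of $D$, depending only on $m,n,q$, for which $\check h^2$ is consistent uniformly over $\Sigma\in\mathcal L(q,L)$ and $h^2\in[0,1]$.*

*(ii) Let $0<h_0^2<h_1^2\le1$ with $h_1^2<Lh_0^2$. For every $n$ there are priors $\pi_0,\pi_1$ on $\mathcal L(q,L)$ such that the laws of $u$ under $(h_0^2,\pi_0)$ and $(h_1^2,\pi_1)$ are within total variation distance*

$$C(m/q)e^{-cK}.$$

*Here $c,C>0$ depend only on $L,h_0,h_1$. In particular, if $K\ge(2/c)\log(m/q)$, every test of $h_0^2$ against $h_1^2$ has worst-case error probabilities summing to at least $1-o(1)$.*

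The factor $L$ in (ii) is sharp. When $n\gg\sqrt m$, the statistic $(m/n)(s^2-1)$ consistently estimates $h^2\mu_2\in[h^2,Lh^2]$, so it separates heritabilities whose ratio exceeds $L$.

Suppose that $\log m\ll q\ll m$, and put $n^*=m\sqrt{\log(m/q)/q}$. Theorems 2 and 3 then say when uniformly consistent estimation is possible in model (5).

| Sample size | From $u$ alone | From $u$ and $w$ |
|---|---|---|
| $n=O(\sqrt m)$ | no | no |
| $\sqrt m\ll n\ll n^*$ | yes | yes |
| $n\gg n^*$ | no | yes |

A larger study can be less informative because its z-scores cannot be converted into those of a smaller study. That conversion would require adding noise with the unknown covariance $\Sigma$. In a small study, regional fluctuations of the $u_j^2$ are mostly sampling noise, and their size reveals the LD. In a large study, regional variation in LD can imitate those fluctuations.

## 6 Practical aspects

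### 6.1 Confidence intervals

In model (5), $\hat\ell_j=1+w_j\sum_{0<|k-j|\le q}w_k$ is unbiased for $\ell_j$. Cut the genome into consecutive segments $I_1,I_2,\dots$ of $q$ SNPs, the last possibly shorter, and define

$$\xi_b(t)=\sum_{j\in I_b}(u_j^2-1-\gamma t\hat\ell_j),\qquad \hat V(t)=\sum_{|b-b'|\le3}\xi_b(t)\xi_{b'}(t).$$

**Proposition 2.** *In model (5), let $m/q\to\infty$. The set*

$$\Big\{t\in[0,1]:\ \Big(\sum_b\xi_b(t)\Big)^2\le z_{1-\alpha/2}^2\,\hat V(t)\Big\},$$

*where $z_{1-\alpha/2}$ is a standard normal quantile, contains $h^2$ with probability tending to $1-\alpha$. The convergence is uniform in $n$, $h^2\in[0,1]$ and $\Sigma\in\mathcal L(q,L)$.*

Thus the third spectral moment, which enters the standard error in [15], need not be estimated.

### 6.2 Annotations

Stratified analyses [8, 19] let the effect variances be $m^{-1}F\tau^*$, where $F$ is a known annotation matrix. For independent centered effects, $\tau^*$ is the expectation of

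$$\tau=(F^T\Omega F/m)^{-1}F^T(\rho_j^2)_{j\le m}.$$

Let $\hat\Omega$ have ones on the diagonal, entries $w_jw_k$ for $0<|j-k|\le q$, and zeros elsewhere.

**Corollary 1.** *In the setting of Theorem 1, let $F$ have a fixed number of columns and entries in $[-1,1]$. Suppose that the eigenvalues of $F^T\Omega F/m$ are bounded away from zero. Then*

$$(F^T\hat\Omega F/m)^{-1}F^T\big((u_j^2-1)/n\big)_{j\le m}=\tau+O_P(\delta).$$

## 7 Discussion

### 7.1 The cost of having no panel

If LD is homogeneous along the genome and lies mostly well inside the band, the variance formula in Section A.4 gives $\hat\mu_2$ a relative standard error of approximately $2\sqrt{q/m}$. For the values $m=872{,}188$ and $q=1000$ used in [15], this is about 7%. In return, the estimate refers to the study population itself. This figure is a theoretical approximation; we have not analyzed real data.

### 7.2 Limitations

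The scores $w_j$ measure deviations of order $n^{-1/2}$, so systematic departures from Hardy–Weinberg proportions matter. Inbreeding, population structure, imputed dosages and meta-analysis can all distort (2) or (4), and Theorem 1 does not cover them.

Some reporting error is harmless. If independent centered errors $\varepsilon_j$ of bounded variance are added to the $w_j$, the band sum in (1) changes by a centered term of variance $O(mq)$. Theorem 1 is then unchanged.

Our lower bounds hold in model (5) over all of $\mathcal L(q,L)$. We do not claim that the matrices used for Theorem 3(ii) arise from haplotypes. Two cases remain open for z-scores alone: the constant at the transition $K\asymp\log(m/q)$, and very short ranges $q=O(\log m)$ with $n$ at least of order $m$.

## A Proofs

Constants $c,C>0$ may change from line to line and depend only on the fixed constants in the statement being proved. For random variables, $\|\cdot\|_k$ is the $L^k$ norm. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

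Since $\Sigma^2\preceq L\Sigma$, we have $1\le\ell_j\le L$, $\|\Omega\|\le L$ and $\|\rho\|^2\le L$. Also $\sqrt q/n\le\delta^2$, and hence $n^{-1/2}\le\delta$.

### A.1 Proof of Proposition 1

Let $a_{ij},a'_{ij}$ be the two alleles of subject $i$ at SNP $j$, standardized to have population mean 0 and variance 1. Then $x_{ij}=(a_{ij}+a_{ij}')/\sqrt2$. Put

$$d_{ij}=a_{ij}a_{ij}',\qquad w_j^0=n^{-1/2}\sum_i d_{ij},\qquad e_j=w_j-w_j^0.$$

The $d_{ij}$ are bounded and centered. By independence of the two haplotypes, $d_i$ and $w^0$ have covariance $\Omega$.

Fix $j$. Let $\bar a$ be the mean of the $2n$ standardized alleles and $\bar d$ the mean of the $d_{ij}$. Expanding $\hat V_j$ gives, for $0<\hat p_j<1$,

$$\frac{\hat V_j}{2\hat p_j(1-\hat p_j)}-1=\frac{n^{-1}\sum_i(a_{ij}-\bar a)(a'_{ij}-\bar a)}{\overline{a^2}-\bar a^2}=\frac{\bar d-\bar a^2}{1+\kappa\bar a-\bar a^2},\tag{7}$$

where $\kappa=(1-2p_j)/\sqrt{p_j(1-p_j)}$ and we used $a^2=1+\kappa a$.

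When $|\bar a|\le c$, (7) gives $|e_j|\le C\sqrt n(|\bar d\bar a|+\bar a^2+1/n)$. The opposite event has probability at most $2e^{-cn}$. On it $|e_j|\le C\sqrt n$, because (7) lies in $[-1,1]$. Hence

$$\|e_j\|_4\le Cn^{-1/2}.\tag{8}$$

Given $\hat p_j$, the $2n$ alleles are exchangeable with a fixed sum. The conditional mean of (7) is therefore $-1/(2n-1)$, so $E(w_j\mid\hat p_j)=0$. Thus $w_j$ is orthogonal to constants and to the sum of the standardized alleles. By symmetry it is orthogonal to each one of them.

For a set $S$ of haplotypes, let $\chi_{j,S}$ be the product of their standardized alleles at SNP $j$. These products form an orthonormal basis for functions of the $2n$ alleles at $j$, and

$$E(\chi_{j,S}\chi_{k,S'})=r_{jk}^{|S|}\,1\{S=S'\}.$$

The expansions of $w_j$, $w^0_j$ and hence $e_j$ contain only sets with $|S|\ge2$. For two such functions $\phi_j,\phi_k$, Cauchy–Schwarz gives $|E\phi_j\phi_k|\le r_{jk}^2\|\phi_j\|_2\|\phi_k\|_2$. Consequently

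$$|Ew_jw_k-r_{jk}^2|\le r_{jk}^2\big(\|e_j\|_2+\|e_k\|_2+\|e_j\|_2\|e_k\|_2\big),$$

and (8) completes the proof. □

### A.2 Supporting lemmas for the proof of Theorem 1

We use two elementary facts. For independent centered variables,

$$E\Big(\sum_iZ_i\Big)^4\le3\Big(\sum_iEZ_i^2\Big)^2+\sum_iEZ_i^4.\tag{9}$$

If $\Gamma$ is a function of $k$ subjects that is centered in each argument, orthogonality gives

$$E\Big(n^{-k/2}\sum_{i_1,\dots,i_k\ \rm distinct}\Gamma(i_1,\dots,i_k)\Big)^2\le k!\,E\Gamma^2.\tag{10}$$

**Lemma 1.** *Under Assumption 1, let $Q$ be a matrix with entries in $[-1,1]$, supported on $0<|j-k|\le q$. Then*

$$\Big\|w^TQw-\sum_{j,k}Q_{jk}r_{jk}^2\Big\|_2\le C\big(\sqrt{mq}+m/\sqrt n\big).$$

*Proof.* We may take $Q$ symmetric. By Proposition 1, the bias is at most $Cn^{-1/2}m\mu_2$. For the variance, write

$$w^TQw=\frac1n\sum_{i\ne i'}d_i^TQd_{i'}+\frac1n\sum_i\sum_jd_{ij}(Qd_i)_j+\sum_je_j\{2(Qw^0)_j+(Qe)_j\}.$$

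By (10), the first term has variance at most $2\operatorname{tr}(Q\Omega Q\Omega)\le2L^2\|Q\|_F^2\le4L^2mq$.

In the other two terms, summands whose indices $j$ differ by more than $3q$ are independent. Moreover, $E(Qd_i)_j^2\le2Lq$ and $|(Qd_i)_j|\le Cq$. The second term therefore has variance at most $Cmq^2/n\le Cmq$.

By (9), $E(Qw^0)_j^4\le C(q^2+q^3/n)\le Cq^2$. By (8), $\|(Qe)_j\|_4\le Cq/\sqrt n\le C\sqrt q$. Each summand of the third term thus has $L^2$ norm at most $C\sqrt{q/n}\le C$, and that term has variance at most $Cmq$. □

**Lemma 2.** *In the setting of Theorem 1, for deterministic weights $|f_j|\le1$,*

$$\frac1n\sum_jf_j(u_j^2-1)=\sum_jf_j\rho_j^2+O_P(\delta).$$

*Proof.* We first record three bounds, omitting the subject index.

(F1) If $\phi_j$ is a function of $g_j$ and the $\phi_j$ are uniformly bounded, then $\|\operatorname{Cov}(\phi)\|\le C$. Indeed, $1,x_j,d_j$ form an orthonormal basis for functions of $g_j$, and both $\Sigma$ and $\Omega$ have norm at most $L$.

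(F2) $\|E(y^2xx^T)\|_F\le C\sqrt m$. Indeed, if $\|G\|_F=1$, then $E(y^2x^TGx)\le\{M\,E(\|x\|^2\|Gx\|^2)\}^{1/2}\le C\sqrt m$.

(F3) If $\|b\|\le C$, then $E(b^Tx)^4\le Cq$. To see this, cut the genome into segments $I$ of length $q$. We have $E(b_I^Tx_I)^2\le L\|b_I\|^2$ and $(b_I^Tx_I)^2\le Cq\|b_I\|^2$. Apply (9) separately to the odd and even segments.

*Step 1: expansion.* Put $\alpha_{ij}=x_{ij}y_i-\rho_j$ and $z_{ij}=x_{ij}^2-1$. Let $A_j,Z_j,X_j,Y$ be the sums over $i$ of $\alpha_{ij},z_{ij},x_{ij},y_i$, each divided by $\sqrt n$. The variables $A_j,Y$ have bounded fourth moments, and $Z_j,X_j$ have bounded moments of every order. Bars denote sample means.

Let $S_j,S_y$ be the sample variances of $x_j,y$, and let $c_j$ be their sample covariance. Then

$$\sqrt n\,c_j=\sqrt n\rho_j+A_j-\frac{X_jY}{\sqrt n},\qquad S_j=1+\frac{Z_j}{\sqrt n}-\frac{X_j^2}n,$$

$$u_j^2-1=\frac{n-1}{nS_y}\Big(\frac{nc_j^2}{S_j}-\frac{nS_y}{n-1}\Big).$$

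The common factor is $1+O_P(n^{-1/2})$, and $nS_y/(n-1)=\overline{y^2}+O_P(1/n)$. Since $m/n^2\le\delta^2$, it suffices to prove the claim for $n^{-1}\sum_jf_j(nc_j^2/S_j-\overline{y^2})$.

By Hoeffding's inequality, $\min_jS_j\ge1/2$ with probability at least $1-Cme^{-cn}\to1$. On this event, $1/S_j=1-Z_j/\sqrt n+O\{(Z_j^2+X_j^2)/n\}$. Multiplying out,

$$\frac{nc_j^2}{S_j}-\overline{y^2}=n\rho_j^2+2\sqrt n\rho_jA_j+(A_j^2-\overline{y^2})-\frac{A_j^2Z_j+2A_jX_jY}{\sqrt n}+R_j.\tag{11}$$

By Hölder's inequality, the expectation of $|R_j|$ over the event is at most $C(1/n+|\rho_j|+\sqrt n\rho_j^2)$. As $\sum_j|\rho_j|\le\sqrt{mL}$, we get $n^{-1}\sum_j|R_j|=O_P(\delta)$.

*Step 2: the linear term.* Let $b_j=f_j\rho_j$. By (F3), the variance of $n^{-1/2}\sum_jb_jA_j$ is at most

$$n^{-1}E\{y^2(b^Tx)^2\}\le C\sqrt q/n\le C\delta^2.$$

*Step 3: the quadratic term.* We have

$$\sum_jf_j(A_j^2-\overline{y^2})=\frac1n\sum_{i\ne i'}\sum_jf_j\alpha_{ij}\alpha_{i'j}+\frac1n\sum_i\big(y_i^2f^Tz_i-2y_ib^Tx_i+b^T\rho\big).$$

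By (10) and (F2), the first part has second moment at most $2\|\operatorname{Cov}(\alpha)\|_F^2\le Cm$. By (F1), the second has $L^1$ norm at most $C\sqrt m$. After division by $n$, both are $O_P(\delta)$.

*Step 4: the cubic terms.* Separating coinciding subjects gives

$$A_j^2Z_j=n^{-3/2}\sum_{i,i',i''\ \rm distinct}\alpha_{ij}\alpha_{i'j}z_{i''j}+\overline{\alpha_j^2}\,Z_j+2\,\overline{\alpha_jz_j}\,A_j-2n^{-1/2}\,\overline{\alpha_j^2z_j}.$$

Replace the first two sample means by their expectations and drop the last term. This costs $O(n^{-1/2})$ in $L^1$ for each $j$.

Now multiply by $f_j$ and sum. The first two sums have second moments $O(m)$, by (10) and (F1). The coefficients $\eta_j=E(\alpha_jz_j)=\operatorname{Cov}(y,x_jz_j)$ of the third satisfy $\|\eta\|\le C$ by (F1). Its variance is thus at most $4\|\eta\|^2E(y^2\|x\|^2)\le Cm$. Hence

$$\sum_jf_jA_j^2Z_j=O_P(\sqrt m+m/\sqrt n).$$

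The same bound holds for $\sum_jf_jA_jX_j$. Its part over distinct subjects has second moment $O(m)$ by (10). Its diagonal part is within $O(m/\sqrt n)$ in $L^1$ of $E(y\,f^Tz)=O(\sqrt m)$.

Both sums enter with a factor $n^{-3/2}$, and $Y=O_P(1)$. They therefore contribute $O_P(\delta)$, and only the first term of (11) remains. □

### A.3 Proof of Theorem 1 and Corollary 1

Apply Lemma 1 with $Q_{jk}=1\{0<|j-k|\le q\}$. Truncation at 1 can only reduce the error, since $\mu_2\ge1$. This proves the claim about $\hat\mu_2$.

Lemma 2 with $f_j=1$ gives $(m/n)(s^2-1)=\|\rho\|^2+O_P(\delta)$, where $\|\rho\|^2=\mu_2(h^2+\Delta)\le L$. Dividing by $\hat\mu_2$ or by $\mu_2$ proves the theorem.

For the corollary, apply Lemma 2 to each column of $F$. Apply Lemma 1 to $Q_{jk}=F_{ja}F_{kb}1\{0<|j-k|\le q\}$ for each pair of columns $a,b$. The eigenvalue condition makes the matrix inversion stable. □

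### A.4 Proofs of Theorem 2 and Proposition 2

Let $Q$ be the band indicator of Section A.3 and $\Xi=\Sigma+\gamma h^2\Sigma^2$. In model (5),

$$\operatorname{Var}(\|u\|^2)=2\operatorname{tr}(\Xi^2),\qquad \operatorname{Var}(w^TQw)=2\operatorname{tr}(Q\Omega Q\Omega).\tag{12}$$

*Upper bound in Theorem 2.* The statistic $U=(m/n)(s^2-1)$ has mean $h^2\mu_2$ and standard deviation at most $C\sqrt m(1+\gamma)/n\le C\delta$. Also $\|\hat\mu_2-\mu_2\|_2\le2L\sqrt{q/m}$. Since $\hat\mu_2\ge1$,

$$|U/\hat\mu_2-h^2|\le|U-h^2\mu_2|+|\hat\mu_2-\mu_2|.$$

*Lower bound in Theorem 2.* By Le Cam's method, it suffices to find two priors with suitably separated values of $h^2$ whose data distributions have total variation distance at most $1/2$.

First take $\Sigma=I$ and compare $h^2=0$ with $h^2=\min(1,\sqrt m/n)$. The Kullback–Leibler divergence of the second law from the first is at most $m(\gamma h^2)^2/4\le1/4$. Pinsker's inequality gives the first term of the rate.

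For the second term, let $r^2=c_0\sqrt{q/m}$ with $c_0$ small. The null hypothesis is $\Sigma=I$, $h^2=1$. Under the alternative, $h^2=1/(1+r^2)$ and $\Sigma$ is drawn as follows. Cut the genome into at most $\lceil m/q\rceil$ consecutive blocks of even size at most $q+1$, leaving at most one SNP over. In each block, match the first half to the second by a uniform random permutation. Give each matched pair correlation $\pm r$, with independent uniform signs.

Each matched SNP has $(u_j,w_j)\sim N(0,\operatorname{diag}(1+\gamma,1))$, as under the null. Within a pair, the $w$'s have correlation $r^2$ and the $u$'s have correlation $\pm\varrho$, with $\varrho\le2r$.

By Mehler's formula, the likelihood ratio kernel of a Gaussian pair with correlation $\varrho$ has eigenvalues $\varrho^a$, $a\ge0$, with the Hermite polynomials as eigenfunctions. Our kernel, averaged over the sign, thus has eigenvalues $\varrho^{2a}r^{2b}$, $a,b\ge0$. Their squares sum to $1+\eta$, where $\eta\le Cr^4$.

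The rest is the cycle computation of the broken sample problem [2]. Consider a block of size $2d$ and two matchings $\sigma,\sigma'$. The null expectation of the product of their likelihood ratios factors over the cycles of $\sigma^{-1}\sigma'$. A cycle of length $l$ contributes the sum of the $2l$-th powers of the eigenvalues, which is at most $1+\eta^l$.

Expand this product as a sum over unions of cycles. A given set of size $k$ is such a union with probability $1/\binom dk$. Therefore

$$1+\chi^2\le\sum_{k=0}^d\eta^k\le\frac1{1-\eta}.$$

A leftover SNP contributes a factor at most $1+Cr^4$. For the whole genome, $1+\chi^2\le\exp(Cr^4m/q)\le2$ if $c_0$ is small. The heritabilities differ by at least $r^2/2$, as required. □

*Proof of Proposition 2.* Put $\lambda=\gamma h^2$ and $v=q(1+\lambda)^2+\lambda^2q^2$. The variables $\xi_b=\xi_b(h^2)$ are centered and 3-dependent, with variances at most $Cv$. They are quadratic in Gaussian variables, so $E\xi_b^4\le Cv^2$.

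All entries of $Q$ and $\Omega-I$ are nonnegative. Hence (12) gives

$$V:=\operatorname{Var}\Big(\sum_b\xi_b\Big)\ge2m(1+\lambda)^2+2\lambda^2\operatorname{tr}(Q^2)\ge c(m/q)v.$$

For centered 3-dependent variables, the Kolmogorov distance of the standardized sum from $N(0,1)$ is at most $CV^{-3/2}\sum_bE|\xi_b|^3$ [5]. Here this is $O(\sqrt{q/m})$. Finally, $E\hat V(h^2)=V$ and $\operatorname{Var}\hat V(h^2)\le C(m/q)v^2$, so $\hat V(h^2)/V\to1$ in probability. □

### A.5 Proof of Theorem 3(i)

Let $D_0=\max(q,\gamma^{-2})$. The hypotheses imply $m/D_0\to\infty$ and $\gamma^2D_0=o(\log(m/D_0))$. Let $D/D_0\to\infty$ slowly enough that

$$q/D\to0,\qquad \gamma^2D\to\infty,\qquad \gamma^2D=o(\log B).$$

Let $\Xi_b$ be the restriction of $\Xi$ to $W_b$. At most $2q$ SNPs of the window are in LD with SNPs outside it. Hence

$$\operatorname{tr}\Xi_b=D+\gamma h^2T_b,\qquad \operatorname{tr}(\Xi_b^2)=T_b+O(q+\gamma D),\qquad D\le T_b\le LD.$$

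Expanding the logarithm gives, uniformly in $t\in[0,2]$, $b$, $\Sigma$ and $h^2$,

$$\log Ee^{-\gamma tY_b}=\gamma tD-\tfrac12\log\det(I+2\gamma t\,\Xi_b)=\gamma^2T_b\{t(t-h^2)+O(q/D+\gamma)\}.\tag{13}$$

Let $\Phi(t)$ be the average in (6). It is convex and $\Phi(0)=1$, so $\{t\in[0,1]:\Phi(t)\le1\}=[0,\check h^2]$. Fix $\varepsilon>0$.

If $h^2\ge2\varepsilon$, then (13) gives $E\Phi(h^2-\varepsilon)\to0$. Thus, for any $h^2$, we have $\check h^2\ge h^2-2\varepsilon$ with probability tending to one.

If $h^2+\varepsilon\le1$, then (13) gives $E\Phi(h^2+\varepsilon)\to\infty$. Nonadjacent windows are independent, because $\Xi$ has bandwidth $2q$. Applying (13) at $2t$ gives $\operatorname{Var}\Phi(t)\le3B^{-1}e^{C\gamma^2D}\to0$ for $t\le1$. Thus $\check h^2\le h^2+\varepsilon$ with probability tending to one. All these bounds are uniform. □

### A.6 A supporting lemma for the proof of Theorem 3(ii)

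We will solve for the moment generating function that a prior on LD ought to have. The next lemma shows that an actual probability distribution has almost that transform. Its proof uses the saddlepoint method [6].

**Lemma 3.** *Fix a dimension $p$, a number $A\ge1$ and $\varepsilon>0$. There are $c,C,r_0>0$ with the following property. Let $\Lambda$ be holomorphic and bounded by $A$ on $\{\zeta\in\mathbb C^p:|\zeta|<1/A\}$, and real at real points. Suppose that*

$$\Lambda(0)=0,\qquad\nabla\Lambda(0)=0,\qquad\nabla^2\Lambda(0)\succeq I/A.$$

*Then, for all $k\ge C$, $\tau\in(0,1]$ and $x_0\in\mathbb R^p$, there is a probability distribution $G$ on $\{x\in x_0+\tau\mathbb Z^p:|x|\le\varepsilon k\}$ such that*

$$\Big|\int e^{x\cdot\zeta}dG(x)-e^{k\Lambda(\zeta)}\Big|\le Ce^{-ck}\qquad\text{for all complex }|\zeta|\le r_0.$$

*Proof.* By Cauchy's estimates and Taylor's theorem, there is $a\in(0,1/(4A))$ such that, for real $|\eta|,|\xi|\le a$,

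$$\nabla^2\Lambda(\eta)\succeq\frac I{2A},\qquad 0\le\Lambda(\eta)\le C|\eta|^2,\qquad \operatorname{Re}\Lambda(\eta+i\xi)\le\Lambda(\eta)-\frac{|\xi|^2}{8A}.\tag{14}$$

Choose a smooth even function $0\le\chi\le1$ that is supported in $|\xi|\le a$ and equals 1 on $|\xi|\le a/2$. Define

$$g_\eta(x)=(2\pi)^{-p}\int\chi(\xi)\exp\{k\Lambda(\eta+i\xi)-x\cdot(\eta+i\xi)\}\,d\xi.$$

This function is real by conjugate symmetry. We show that $g_0$ is nearly nonnegative and nearly supported in $|x|\le\varepsilon k$.

*Step 1: changing $\eta$.* On the exponential factor, $\partial/\partial\eta_l$ acts as $-i\,\partial/\partial\xi_l$. Integration by parts moves this derivative onto $\chi$, whose gradient is supported where $|\xi|\ge a/2$. By (14), there is therefore a constant $b\in(0,a]$ such that

$$|g_\eta(x)-g_0(x)|\le Ce^{-ck}\qquad\text{if }|\eta|\le b\text{ and }x\cdot\eta\ge0.\tag{15}$$

*Step 2: positivity.* We may assume $\varepsilon<b/(4A)$. Let $|x|\le\varepsilon k$. The function $k\Lambda(\eta)-x\cdot\eta$ vanishes at 0 and is positive on $|\eta|=b$, so it has an interior minimizer $\eta$. There $x=k\nabla\Lambda(\eta)$, and $x\cdot\eta\ge0$ by convexity.

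Substituting $\xi=t/\sqrt k$ shows that $g_\eta(x)$ is a positive multiple of

$$\int\chi(t/\sqrt k)\exp\big\{-\tfrac12t^T\nabla^2\Lambda(\eta)\,t+O(|t|^3/\sqrt k)\big\}\,dt.$$

By (14), the integrand is bounded in modulus by $e^{-|t|^2/(8A)}$. As $k\to\infty$, the integral approaches the corresponding Gaussian integral, uniformly in $\Lambda$ and $\eta$. That Gaussian integral is bounded away from zero. Hence $g_\eta(x)>0$ for $k\ge C$, and (15) gives $g_0(x)\ge-Ce^{-ck}$.

*Step 3: tails.* For $|x|>\varepsilon k$, take $\eta=b'x/|x|$ with $b'\le b$ a small constant. Then $|g_\eta(x)|\le C\exp(Ckb'^2-\varepsilon kb')$, and (15) gives $|g_0(x)|\le Ce^{-ck}$.

Repeated integration by parts also gives $|g_0(x)|\le Ck^{2p+2}(1+|x|)^{-2p-2}$ for all $x$. Put $\tilde g=\max(g_0,0)1\{|x|\le\varepsilon k\}$. Then $|\tilde g-g_0|$ obeys both the exponential and the polynomial bound. Their geometric mean yields

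$$\tau^p\sum_{x\in x_0+\tau\mathbb Z^p}|\tilde g(x)-g_0(x)|\le Ce^{-ck}.$$

*Step 4: the transform.* The support of $\chi$ lies inside $(-\pi/\tau,\pi/\tau)^p$. Fourier series inversion therefore gives

$$\tau^p\sum_{x\in x_0+\tau\mathbb Z^p}g_0(x)e^{ix\cdot\xi}=e^{k\Lambda(i\xi)}\qquad(|\xi|\le a/2).$$

In particular, the weights $\tau^pg_0(x)$ sum to one. Let $G$ be the normalization of the weights $\tau^p\tilde g(x)$, and put $J(\zeta)=\int e^{x\cdot\zeta}dG-e^{k\Lambda(\zeta)}$. Step 3 shows that $|J(i\xi)|\le Ce^{-ck}$ for real $|\xi|\le a/2$. Also $|J(\zeta)|\le e^{Ck}$ for complex $|\zeta|\le a$.

Let $\zeta=\eta+i\xi$ with $\eta\ne0$ and $|\zeta|\le r_0<a/4$. Consider $t\mapsto J(i\xi+it\eta/|\eta|)$ on the lower half of the disc $|t|<a/4$. The point $\zeta$ corresponds to $t=-i|\eta|$. The two-constants theorem [14, Thm. 4.3.7] gives

$$|J(\zeta)|\le(Ce^{-ck})^{\omega}(e^{Ck})^{1-\omega},$$

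where $\omega$ is the harmonic measure of the real diameter seen from that point. Since $\omega\to1$ as $r_0\to0$, a small constant $r_0$ proves the lemma. □

### A.7 Proof of Theorem 3(ii)

We construct priors under which a sufficient statistic has almost the same Gaussian law for both heritabilities. We may assume that $K$ is large, since otherwise the bound is trivial.

Cut the genome into $\lceil m/q\rceil$ consecutive blocks of sizes between $q/3$ and $q$. The LD matrix will be block diagonal, with independent blocks under each prior. It suffices to obtain total variation distance $Ce^{-cK}$ in one block.

*Step 1: a family of LD matrices.* Choose $r\in(0,1)$ and a number $\mu$ with

$$h_1^2<\mu<\ell h_0^2,\qquad\text{where }\ell=1+(L-1)r^2.$$

Divide the block into $p=L+1$ groups with sizes $d_1,\dots,d_p\in\{d,d+1\}$. A *cluster of type $b$* consists of one SNP from each group other than $b$, with all pairwise correlations equal to $r$. Each of its SNPs has LD score $\ell$.

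Given counts $N=(N_1,\dots,N_p)$, form $N_b$ clusters of type $b$ for each $b$, all disjoint and mutually uncorrelated. The remaining SNPs are uncorrelated singletons. Then conjugate this matrix by independent uniformly distributed orthogonal matrices, one acting on each group.

The submatrix of each group is the identity both before and after the conjugation. The result is thus a correlation matrix with eigenvalues in $[1-r,L]$.

Put $\theta=n/(n+m)$. The vector $u/\sqrt{1+\gamma}$ has covariance $(1-\theta)\Sigma+\theta h^2\Sigma^2$. Let $T_a$ now denote its squared norm on group $a$. For any prior on $N$ and any $h^2$, the vector is uniform on a product of spheres given $T=(T_1,\dots,T_p)$. We therefore need only match the laws of $T$.

*Step 2: the transform of $T$.* Fix $h\in\{h_0,h_1\}$. We have

$$E(T_a\mid N)=d_a(1-\theta)+\theta h^2\Big\{d_a+(\ell-1)\sum_{b\ne a}N_b\Big\}.$$

Let $T_a^*=d_a(1-\theta+\theta\mu)$, which does not depend on $h$. Let $N^*\in\mathbb R^p$ be the value of $N$ at which the right side above equals $T_a^*$ for all $a$. Then

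$$N_b^*=\frac{\nu d}{L}+O(1),\qquad \nu=\frac{\mu/h^2-1}{\ell-1}\in(0,1).$$

For a small constant $\varepsilon$, every integer vector with $|N-N^*|\le\varepsilon d$ is feasible and leaves at least $cd$ singletons in each group.

A centered Gaussian vector $U$ with covariance $\Gamma$ satisfies

$$\log E\exp\Big(\sum_a s_aU_a^2\Big)=-\tfrac12\log\det\{I-2\operatorname{diag}(s)\Gamma\}.$$

For our clusters and singletons, this function is holomorphic and bounded on a fixed complex ball, uniformly in $\theta$. Replacing $L$ singletons by a cluster of type $b$ adds to $\log E(e^{s\cdot T}\mid N)$ a function

$$\Psi_b(s)=\theta h^2(\ell-1)\sum_{a\ne b}s_a+O(|s|^2).$$

Rescale by setting $k=\theta^2d\asymp K$, $Z=\theta(T-T^*)$ and $x=\theta^2(N-N^*)$. The cumulant generating function is affine in $N$, so

$$\log E(e^{z\cdot Z}\mid N)=k\,\phi(z)+x\cdot\psi(z),\tag{16}$$

where

$$\psi_b(z)=\theta^{-2}\Psi_b(\theta z)=h^2(\ell-1)\sum_{a\ne b}z_a+O(|z|^2),\qquad \phi(z)=O(|z|^2).$$

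The linear term of $\phi$ vanishes by the choice of $N^*$. Both functions are holomorphic on a fixed ball, and the bounds are uniform in $\theta\in(0,1)$ and $d$.

*Step 3: the prior.* The derivative of $\psi$ at 0 is $h^2(\ell-1)(\mathbf 1\mathbf 1^T-I)$, which is invertible. By the uniform bounds, $\psi$ has a holomorphic inverse on a ball of fixed radius, and this inverse is real at real points.

Choose a constant $\sigma^2$ such that $\sigma^2I-\nabla^2\phi(0)\succeq I$ for both values of $h$. Define

$$\Lambda(\zeta)=\frac{\sigma^2}2\sum_az_a^2-\phi(z),\qquad z=\psi^{-1}(\zeta).$$

This function satisfies the hypotheses of Lemma 3 with a fixed $A$. Apply the lemma with $\tau=\theta^2$ and $x_0=-\theta^2N^*$. It supplies a distribution of $x$, and hence a prior on feasible integer counts $N$.

*Step 4: total variation.* By (16) and Lemma 3, for real $|\xi|\le r_1$ with $r_1$ a small constant,

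$$\big|Ee^{i\xi\cdot Z}-e^{-k\sigma^2|\xi|^2/2}\big|\le Ce^{k|\phi(i\xi)|-ck}\le Ce^{-ck/2}.$$

For larger $\xi$, we use the singletons, whose variances $1-\theta+\theta h^2$ are at least $h_0^2$. They give

$$|Ee^{i\xi\cdot Z}|\le(1+c\theta^2|\xi|^2)^{-cd}\le(1+c|\xi|^2)^{-ck},$$

where the last step is Bernoulli's inequality $(1+t)^{\theta^2}\le1+\theta^2t$. The integral of this bound over $|\xi|>r_1$ is at most $Ce^{-ck}$, and the same holds for the Gaussian characteristic function.

By Fourier inversion, the density of $Z$ differs from that of $N(0,k\sigma^2I)$ by at most $Ce^{-ck}$ everywhere. This Gaussian has mass at most $Ce^{-ck}$ outside the ball of radius $k$, and the ball has volume at most $Ck^p$. The total variation distance between the two laws is therefore at most $Ce^{-ck}$.

Neither this Gaussian law nor the map from $T$ to $Z$ depends on $h$. The triangle inequality and a sum over blocks complete the proof. □
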